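\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathrm{SPEC}\text{-}\mathrm{diff}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{The Dimension Needed to Align Feature Embeddings:\\ A Sharp $1/d$ Law for All Rotation-Invariant Kernels at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
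\maketitle

\begin{abstract}
Spectral alignment trains a student embedding to reproduce the sample clusters of a teacher. The remaining mismatch is measured by SPEC-diff, the operator norm of the normalized difference of the two kernel matrices. We determine how small a mismatch the student's dimension permits. Every teacher embedding of $n$ samples has a $d$-dimensional student with SPEC-diff at most $(d^{-1/2}+n^{-1/2})^2$. One student achieves this for all normalized kernels that are rotation invariant and positive semi-definite in every dimension, including the cosine kernel and the Gaussian kernel at every bandwidth. No assumption is made on the teacher, and the leading term $1/d$ is optimal, constant included. We also find the dimension needed to align every group of samples of frequency at least $p$ to accuracy $\epsilon$. It is $\Theta(\epsilon^{-1}\sqrt{\log(1/p)/p})$ whenever this is below a small multiple of $\epsilon^{-2}$. These bounds improve quadratically on the $\epsilon^{-2}$ dependence of the Johnson--Lindenstrauss lemma. For the Gaussian kernel the improvement requires a nonlinear student: every linear one needs $\Omega(\epsilon^{-2})$ dimensions in the worst case. The main tool is an isometric splitting of an arbitrary point set into a low-dimensional part and a part whose directions are evenly spread.
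\end{abstract}

\section{Introduction}

Different embedding models group the same data in different ways. \citet{spec} introduced the Spectral Pairwise Embedding Comparison (SPEC) framework to expose such differences through the eigenvectors of the difference of two kernel matrices. They use the spectral radius of this matrix, called SPEC-diff, as a distance between embeddings. Their SPEC-align method reduces this distance by gradient descent, so that a student such as CLIP acquires the clusters of a teacher such as DINOv2.

One reason to work with kernel matrices is that the two embeddings may have different dimensions. This raises a question that the framework leaves open: \emph{how well can a $d$-dimensional student be aligned with an arbitrary teacher?} Without an answer, one cannot tell whether a mismatch that survives training is due to the training or is forced by the student's dimension.

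For the linear kernel, principal component analysis (PCA) gives an answer. For the Gaussian kernel used in the SPEC experiments it does not. A truncated eigendecomposition of a Gaussian kernel matrix is in general not the Gaussian kernel matrix of any point set, and it is tied to one bandwidth. The standard way to produce an actual low-dimensional point set is a random projection \citep{jl}, whose error is of order $d^{-1/2}$. For preserving distances this order cannot be improved, even by nonlinear maps and even on average \citep{ln,bfl}.

We show that for alignment the correct rate is $1/d$. The optimal student is simple. It keeps the projection of each teacher vector on a suitable subspace, keeps its distance to that subspace, and replaces the remaining direction by noise. The subspace does not depend on the kernel. It is found by maximizing a log-determinant potential, and it serves all length scales of the data at once.

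SPEC-diff weights each cluster by its frequency, so a small value says little about rare clusters. We therefore also ask for a student that is aligned with the teacher on every group of samples, including groups chosen after the student is fixed. Here an exact minimizer of SPEC-diff can be far from optimal. A second construction attains the optimal rate, including its logarithmic factor. Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item Proving that the worst-case alignment error in dimension $d$ is asymptotically $1/d$, with one student for all kernels and bandwidths (Theorem~\ref{thm:main}),
\item Characterizing the best error for each individual teacher of bounded diameter through its PCA spectrum (Theorem~\ref{thm:instance}),
\item Determining the dimension needed to align all groups of a given frequency, with an efficient construction (Theorems~\ref{thm:groups} and~\ref{thm:lower}, Proposition~\ref{prop:alg}),
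\item Showing that $\Omega(\epsilon^{-2})$ dimensions are needed again for linear students, for the Frobenius norm, and for relative spectral error (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Related Work}

\textbf{Embedding Alignment and Its Limits.} SPEC-diff and SPEC-align are due to \citet{spec}. They also discuss a Frobenius-norm objective, which is studied by \citet{gong}. Recent work examines how dimension limits accuracy in embedding-based representations \citep{acl} and margins in retrieval \citep{bbkp}. To our knowledge, the smallest SPEC-diff attainable in a given dimension has not been determined before.

\textbf{Dimension Reduction.} The Johnson--Lindenstrauss (JL) lemma preserves all distances among $n$ points in $O(\epsilon^{-2}\log n)$ dimensions. Lower bounds against nonlinear maps were proved by \citet{ln} and \citet{ak}, and \citet{jain} gave the matching upper bound in the full parameter range. The factor $\epsilon^{-2}$ remains necessary for averaged notions of distortion \citep{bfl}, and it appears in the guarantees of random projection for clustering costs \citep{mmr,dk}. A dependence of $1/\epsilon$ is known through PCA for objectives defined by the linear kernel \citep{cemmp}. Our upper bounds give this dependence for nonlinear kernels, where we show that no linear map can do so.

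\textbf{Kernel Approximation.} Random Fourier features \citep{rr,cp,dd} and Nystr\"om methods \citep{mm} approximate one fixed kernel by the \emph{linear} kernel of a feature vector. In that setting, kernel PCA already has error at most $1/d$. Our problem is different: the same nonlinear kernel is applied to the teacher and to the student, and the student is chosen before the kernel.

\textbf{Sources of the Techniques.} Our splitting is a constrained form of radial isotropic position \citep{tyler,barthe,forster}, and we use the potential function of that theory. The Forster decomposition of \citet{dtk} makes the points in one subspace isotropic. We instead constrain the transform to be a contraction, and show that it then differs from the identity in few directions. Storing the distance to a subspace in an extra coordinate is an idea used by \citet{sw}. Normalized Gaussian projections are used by \citet{bov} to round semidefinite programs. Treating a dominant subspace exactly and randomizing the rest also underlies the improvement from $\epsilon^{-2}$ to $\epsilon^{-1}$ in trace estimation \citep{hutch}. Our lower bounds use the trace bound on rank as in \citet{alon}.

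\section{Preliminaries}

\subsection{Teachers, Students, and Kernels}

Fix a reference set of $n$ samples. A \emph{teacher} is a list $X=(x_1,\ldots,x_n)$ of vectors in a Euclidean space of any dimension. A $d$-dimensional \emph{student} is a list $Y=(y_1,\ldots,y_n)$ in $\R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. To compare embeddings of different dimensions, a kernel must be defined in every dimension.

\begin{definition}
A kernel is \emph{admissible} if it has the form $k(x,y)=\kappa(|x|,|y|,\ip xy)$ with $\kappa$ continuous in its last argument, it is symmetric and positive semi-definite (PSD) on $\R^D$ for every $D$, and $k(x,x)\le1$ for all $x$.
\end{definition}

The class contains the \emph{radial} kernels $k(x,y)=\int e^{-s|x-y|^2}\,d\nu(s)$, where $\nu$ is a probability measure on $[0,\infty)$. Examples are the Gaussian kernel $e^{-|x-y|^2/2\sigma^2}$ and the Mat\'ern and Cauchy kernels, at every bandwidth. It also contains the cosine kernel and the normalized polynomial kernels. For the cosine kernel we set $k(0,y)=0$, and in statements about this kernel in particular we require all teacher and student vectors to be nonzero.

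\subsection{Kernel Differences}

Let $K_X=[k(x_i,x_j)]_{i,j}$ and $K_Y=[k(y_i,y_j)]_{i,j}$. A \emph{group} is a nonempty set $S\subseteq\{1,\ldots,n\}$, and its \emph{frequency} is $|S|/n$. We write $M[S]$ for the principal submatrix of $M$ indexed by $S$. The score of \citet{spec} and its restriction to a group are
\[
\sd(X,Y)=\frac1n\bigl\|K_X-K_Y\bigr\|,\qquad
\sd_S(X,Y)=\frac1{|S|}\bigl\|(K_X-K_Y)[S]\bigr\|.
\]
The second quantity bounds the change in the mean similarity within the group:
\[
\mathrm{gap}_S(X,Y):=\frac1{|S|^2}\Bigl|\sum_{i,j\in S}\bigl(k(x_i,x_j)-k(y_i,y_j)\bigr)\Bigr|\le\sd_S(X,Y).
\]
All these quantities depend only on the Gram matrices of $X$ and $Y$. We may therefore assume $x_i\in\R^n$, and the case $d\ge n$ is trivial.

\section{The $1/d$ Law for Spectral Alignment}

The construction rests on two lemmas. The first splits any teacher into two parts.

\begin{lemma}[Splitting]\label{lem:split}
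Let $x_1,\ldots,x_n\in\R^n$ and $1\le m<n$. There are a subspace $V$ with $\dim V\le m$, a matrix $0\preceq Q\preceq I$ that is the identity on $V^\perp$, and unit vectors $u_i$ with $Q^{1/2}x_i=\rho_iu_i$, $\rho_i\ge0$, such that
\[
T:=\frac mn\sum_{i=1}^nu_iu_i^\top\preceq I\qquad\text{and}\qquad Tv=v\ \text{ for all }v\in V.
\]
\end{lemma}

Put $a_i=(I-Q)^{1/2}x_i\in V$. The vectors $(a_i,\rho_iu_i)$ have the same Gram matrix as the teacher. Their first parts span at most $m$ dimensions, and the \emph{unit directions} of their second parts have second moment at most $I/m$. PCA controls the residual vectors themselves, and so sees only the largest scale in the data. Control of the directions is scale free. The next lemma shows that it is all that any admissible kernel requires.

\begin{lemma}[Reduction to directions]\label{lem:transfer}
Let $x_i=(a_i,\rho_iu_i)$ and $y_i=(a_i,\rho_iu_i')$, where the $u_i$ and the $u_i'$ are unit vectors with Gram matrices $\Theta$ and $\Theta'$. For every admissible kernel and every group $S$,
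\[
\bigl\|(K_X-K_Y)[S]\bigr\|\le\sup_{q\ge1}\bigl\|(\Theta^{\circ q}-\Theta'^{\circ q})[S]\bigr\|,
\]
where $\Theta^{\circ q}$ is the entrywise power with integer exponent $q$.
\end{lemma}

We can now state the main result. Let $P_V$ be the orthogonal projection on $V$.

\begin{theorem}\label{thm:main}
Let $1\le d<n$. Every teacher $X$ has a $d$-dimensional student $Y$ such that, simultaneously for all admissible kernels,
\[
\sd(X,Y)\le\Bigl(\frac1{\sqrt d}+\frac1{\sqrt n}\Bigr)^2 .
\]
Unless the teacher itself spans at most $d$ dimensions, the student has the form
\begin{equation}\label{eq:student1}
y_i=\bigl(P_Vx_i,\ \mathrm{dist}(x_i,V)\,\zeta_i\bigr),
\end{equation}
where $\dim V<d$ and each $\zeta_i$ is a signed coordinate vector of $\R^{d-\dim V}$. Conversely, for an orthonormal teacher and the cosine kernel, every $d$-dimensional student has $\sd(X,Y)\ge\frac1d-\frac1n$.
\end{theorem}
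\begin{proof}
All proofs are given in Appendix~\ref{app:proofs}.
\end{proof}

As the reference set grows, the worst-case error thus tends to exactly $1/d$. The upper bound does not involve the teacher's dimension, its diameter, or the bandwidth. Theorem~\ref{thm:lower} below shows that the order $1/d$ is also optimal for each non-constant radial kernel separately.

A particular teacher may be easier than the worst case. For a given teacher and kernel, let $\OPT_d$ be the infimum of $\sd(X,Y)$ over $d$-dimensional students. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix of the $x_i/\sigma$ for the Gaussian kernel, and of the second moment matrix of the $x_i/|x_i|$ for the cosine kernel. Put $\tau_d=\sum_{j>d}\lambda_j$.

\begin{theorem}\label{thm:instance}
For the Gaussian kernel and every teacher of diameter at most $\Delta\sigma$,
\[
\OPT_{3d}\ \le\ \frac{\tau_d}{d}\ \le\ C_\Delta\,\OPT_d ,
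\]
where $C_\Delta$ depends only on $\Delta$. For the cosine kernel the same inequalities hold for every teacher, with constant $1$.
\end{theorem}

One PCA of the teacher therefore determines the value of the nonconvex alignment problem, up to a constant in the error and a factor of three in the dimension. For example, if $\lambda_j$ is of order $j^{-\alpha}$ with $\alpha>1$, then $\OPT_d$ is of order $d^{-\alpha}$ for $d$ up to half the teacher's dimension.

\section{Aligning Every Group of Samples}

On a group of frequency $p$, Theorem~\ref{thm:main} gives only $\sd_S=O(1/(pd))$. This loss can occur even at a global minimum of SPEC-diff. Take the cosine kernel and $n=2d$ orthonormal teacher vectors, and let the student send them in pairs to the $d$ coordinate vectors. Its SPEC-diff is $1/d-1/n$, which is optimal, yet a group made of whole pairs has $\mathrm{gap}_S=1/(2pd)$.

To do better, we replace the independent noise in \eqref{eq:student1} by a normalized random projection of the directions. Apply Lemma~\ref{lem:split} with $m=\lfloor d/2\rfloor$. Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries, and set
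\begin{equation}\label{eq:student2}
y_i=\Bigl((I-Q)^{1/2}x_i,\ \ |Q^{1/2}x_i|\,\frac{GQ^{1/2}x_i}{|GQ^{1/2}x_i|}\Bigr)\in V\oplus\R^m .
\end{equation}
The second part is zero when $Q^{1/2}x_i=0$. This student is a linear map followed by a step that restores the length of the second part.

\begin{theorem}\label{thm:groups}
Let $2\le d<n$. With probability at least $2/5$, the student \eqref{eq:student2} satisfies
\[
\sd_S(X,Y)\le C\sqrt{\log(e/p)}\;\min\Bigl\{\frac1{d\sqrt p},\ \frac1{\sqrt d}\Bigr\},\qquad p=\frac{|S|}n,
\]
simultaneously for all admissible kernels and all groups $S$.
\end{theorem}

For groups of two samples this is the familiar JL error $\sqrt{\log n/d}$. For the whole dataset it is $O(1/d)$. The next theorem shows that the first term in the minimum is optimal among all students, even for the weaker statistic $\mathrm{gap}_S$.

\begin{theorem}\label{thm:lower}
Fix the cosine kernel or a non-constant radial kernel. There is $c>0$, depending only on the kernel, with the following property. For all $d\ge1$ and $0<p\le1/16$ there is a teacher such that every $d$-dimensional student has a group $S$ of frequency between $p$ and $15p$ with
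\[
\mathrm{gap}_S(X,Y)\ge c\,\min\Bigl\{\frac1d\sqrt{\frac{\log(1/p)}p},\ \sqrt{\frac p{\log(1/p)}}\Bigr\}.
\]
In particular, taking $p=1/16$ gives $\sd(X,Y)=\Omega(1/d)$.
\end{theorem}

\begin{corollary}\label{cor:dim}
Fix a kernel as in Theorem~\ref{thm:lower}. Let $d^*(\epsilon,p)$ be the least dimension in which every teacher has a student with $\sd_S\le\epsilon$ for all groups of frequency at least $p$. There is $c'>0$ such that for $p\le1/16$ and $\epsilon\le c'\sqrt{p/\log(1/p)}$,
\[
d^*(\epsilon,p)=\Theta\Bigl(\frac1\epsilon\sqrt{\frac{\log(1/p)}p}\Bigr).
\]
For larger $\epsilon$, up to a small constant, $d^*(\epsilon,p)$ lies between $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/p))$. The constants depend only on the kernel.
\end{corollary}

Theorem~\ref{thm:groups} needs only an approximate splitting, which Algorithm~\ref{alg:split} computes. It reweights the samples until their ridge leverage scores are not too small, in the spirit of \citet{clmmps}. The padding in its second line changes each Gaussian kernel entry by at most $\delta/\sigma^2$.

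\begin{algorithm}[t]
\caption{Constructing an aligned student}\label{alg:split}
\begin{algorithmic}[1]
\STATE \textbf{Input:} teacher $x_1,\ldots,x_n$, integer $1\le m\le n/4$, padding $\delta>0$
\STATE Replace $x_i$ by $(x_i,\sqrt\delta\,e_i)$, and set $\alpha=2m/n$ and $\omega_i=\alpha/|x_i|^2$
\STATE Maintain $\Sigma=\sum_i\omega_ix_ix_i^\top$ and $L_i=\omega_i\,x_i^\top(I+\Sigma)^{-1}x_i$
\WHILE{some $L_i<\alpha/2$}
\STATE Double $\omega_i$ for one such $i$
\ENDWHILE
\STATE Obtain $Q$ from $\Sigma$ by replacing each eigenvalue $\lambda$ with $1/\max\{1,\lambda\}$
\STATE \textbf{Output:} the vectors \eqref{eq:student2}, with a Gaussian matrix $G$ of $m$ rows
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:split} stops after at most $\sum_i\log_2(2|x_i|^2/\delta)$ doublings, where the $x_i$ are the padded vectors. Its output spans at most $d=5m$ dimensions and satisfies the conclusion of Theorem~\ref{thm:groups} for the padded teacher.
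\end{proposition}

\section{Where the Johnson--Lindenstrauss Rate Returns}

The $1/d$ law depends on the exact form of the alignment problem. Each of three natural changes brings back the need for $\Omega(\epsilon^{-2})$ dimensions.

\begin{theorem}\label{thm:limits}
Consider the Gaussian kernel with $\sigma=1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $d$ there is a teacher in the unit ball for which every affine student $y_i=Ax_i+b\in\R^d$ has $\sd(X,Y)\ge c/\sqrt d$.
\item For every $d$ there is a teacher for which every $d$-dimensional student has $\frac1n\|K_X-K_Y\|_F\ge c/\sqrt d$.
\item For every sufficiently small $\epsilon$ there is a teacher with $O(\epsilon^{-4})$ samples for which $\|K_X-K_Y\|\le\epsilon\|K_X\|$ forces $d\ge c\epsilon^{-2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) allows $A$ to depend on the data, so it covers PCA, random projections and trained linear heads. Linear maps are optimal up to constants in the JL lemma, but they lose a quadratic factor in Gaussian kernel alignment. Part (b) separates the two objectives proposed by \citet{spec}.
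\end{remark}

\section{Conclusion}

A student of dimension $d$ can match any teacher to SPEC-diff about $1/d$ under all admissible kernels at once, and no better in general. Matching all groups of frequency $p$ costs a further factor $\sqrt{\log(1/p)/p}$. These results concern the geometry of embeddings on a reference set. They do not say whether a given network can represent the optimal student or whether gradient descent finds it, and we report no experiments. For very rare groups, a logarithmic gap remains in Corollary~\ref{cor:dim}. It also remains open to characterize $\OPT_d$ for an individual teacher whose diameter is much larger than the bandwidth.

\begin{thebibliography}{99}\small
\bibitem[Alon(2009)]{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 2009.
\bibitem[Alon and Klartag(2017)]{ak} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
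\bibitem[Arvanitakis et al.(2026)]{acl} D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
\bibitem[Bangachev et al.(2026)]{bbkp} K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem[Bartal et al.(2022)]{bfl} Y. Bartal, O. N. Fandina, and K. G. Larsen. Optimality of the Johnson--Lindenstrauss dimensionality reduction for practical measures. \emph{SoCG}, 2022.
\bibitem[Barthe(1998)]{barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 1998.
\bibitem[Bri\"et et al.(2010)]{bov} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. \emph{ICALP}, 2010.
\bibitem[Chen and Phillips(2017)]{cp} D. Chen and J. M. Phillips. Relative error embeddings for the Gaussian kernel distance. \emph{ALT}, 2017.
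\bibitem[Cohen et al.(2015a)]{cemmp} M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{STOC}, 2015.
\bibitem[Cohen et al.(2015b)]{clmmps} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Dallal and Krauthgamer(2026)]{dk} A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
\bibitem[Diakonikolas et al.(2022)]{dtk} I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. arXiv:2212.03008, 2022.
\bibitem[Dutta and Dutta(2026)]{dd} S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
\bibitem[Forster(2002)]{forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
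\bibitem[Gong et al.(2025)]{gong} S. Gong, Y. Jiang, Q. Dou, and F. Farnia. Kernel-based unsupervised embedding alignment for enhanced visual representation in vision-language models. \emph{ICML}, 2025.
\bibitem[Jain(2026)]{jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem[Jalali et al.(2025)]{spec} M. Jalali, B. Dibaei Nia, and F. Farnia. Towards an explainable comparison and alignment of feature embeddings. \emph{ICML}, 2025.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem[Larsen and Nelson(2017)]{ln} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem[Liaw et al.(2016)]{lmpv} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.
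\bibitem[Makarychev et al.(2019)]{mmr} K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. \emph{STOC}, 2019.
\bibitem[Marcus et al.(2015)]{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
\bibitem[Meyer et al.(2021)]{hutch} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem[Musco and Musco(2017)]{mm} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem[O'Donnell(2014)]{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Rahimi and Recht(2007)]{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
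\bibitem[Schoenberg(1942)]{sch} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 1942.
\bibitem[Sohler and Woodruff(2018)]{sw} C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. \emph{FOCS}, 2018.
\bibitem[Tyler(1987)]{tyler} D. E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 1987.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We use the following standard facts and published theorems.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Entrywise products of PSD matrices are PSD. If $H\succeq0$, then $\|H\circ M\|\le(\max_iH_{ii})\|M\|$. If $A,B\succeq0$, then $\|A-B\|\le\max\{\|A\|,\|B\|\}$. If $|M_{ij}|\le N_{ij}$ for all $i,j$, then $\|M\|\le\|N\|$.
\item A nonzero symmetric matrix $B$ has $\rank B\ge(\tr B)^2/\|B\|_F^2$.
\item \citep{sch} If $f$ is continuous on $[-1,1]$ and $f(\ip uv)$ is a PSD kernel on the unit sphere of every dimension, then $f(t)=\sum_{q\ge0}h_qt^q$ with $h_q\ge0$ and $\sum_qh_q<\infty$.
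\item \citep[Theorem 1.4]{mss} Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\E v_iv_i^\top=I$ and $\E|v_i|^2\le\delta$. Then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\delta)^2$ with positive probability.
\item \citep[Theorem 1.4]{lmpv} Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. For a bounded set $\mathcal T$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\sup_{z\in\mathcal T}\bigl||Gz|-|z|\bigr|\le\frac C{\sqrt m}\Bigl(\E\sup_{z\in\mathcal T}\ip gz+t\sup_{z\in\mathcal T}|z|\Bigr),
\]
where $g$ is a standard Gaussian vector.
\item \citep[Chapter 10]{od} A polynomial $Z$ of degree at most two in independent uniform $\{-1,0,1\}$ variables satisfies $\E Z^4\le C(\E Z^2)^2$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:split}}

Suppose first that the $x_i$ are linearly independent, with Gram matrix $\Gamma$. On the set $0\prec Q\preceq I$, consider
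\[
\Phi(Q)=\log\det Q-\frac mn\sum_{i=1}^n\log(x_i^\top Qx_i).
\]
Hadamard's inequality gives $\prod_ix_i^\top Qx_i\ge\det\Gamma\cdot\det Q$. Hence $\Phi(Q)\le(1-\frac mn)\log\det Q-\frac mn\log\det\Gamma$, which tends to $-\infty$ as $Q$ becomes singular. So $\Phi$ has a maximizer $Q$. Let $V$ be the range of $I-Q$, and let $u_i=Q^{1/2}x_i/|Q^{1/2}x_i|$.

For a vector $v$, put $Q_t=Q+tQ^{1/2}vv^\top Q^{1/2}$. Then
\[
\frac{d}{dt}\Phi(Q_t)\Big|_{t=0}=|v|^2-v^\top Tv.
\]
Small negative $t$ is always feasible, so this derivative is nonnegative and $T\preceq I$. If $v\in V$, then $Q^{1/2}v\in V$. Since $I-Q$ is positive definite on $V$, small positive $t$ is then feasible too, and $v^\top(I-T)v=0$. As $I-T\succeq0$, this gives $Tv=v$. It follows that $\dim V\le\tr T=m$.

In general, approximate the $x_i$ by linearly independent families. Pass to a subsequence along which $Q$, $P_V$ and all the $u_i$ converge. Every conclusion of the lemma is preserved in the limit. \qed

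\subsection{Proof of Lemma~\ref{lem:transfer}}

For $t\in[-1,1]$, define the symmetric matrix
\[
F(t)_{ij}=\kappa\bigl(|x_i|,|x_j|,\ip{a_i}{a_j}+\rho_i\rho_jt\bigr).
\]
For $w\in\R^n$ and unit vectors $u,v$ of any dimension,
\[
w^\top F(\ip uv)w=\sum_{i,j}w_iw_j\,k\bigl((a_i,\rho_iu),(a_j,\rho_jv)\bigr).
\]
This is a PSD kernel in $(u,v)$, so by (F3) the function $w^\top F(t)w$ is a power series with nonnegative summable coefficients. By polarization and uniqueness of coefficients, $F(t)=\sum_{q\ge0}H_qt^q$ with $H_q\succeq0$. Moreover $\sum_q(H_q)_{ii}=F(1)_{ii}=k(x_i,x_i)\le1$.

Since $|y_i|=|x_i|$, we have $K_X-K_Y=\sum_{q\ge1}H_q\circ M_q$, where $M_q=\Theta^{\circ q}-\Theta'^{\circ q}$. Write $H_q=\sum_lg_{ql}g_{ql}^\top$ and $\beta=\sup_q\|M_q[S]\|$. For $w$ supported on $S$,
\[
|w^\top(K_X-K_Y)w|\le\sum_{q\ge1}\sum_l\bigl|(w\circ g_{ql})^\top M_q(w\circ g_{ql})\bigr|\le\beta\sum_iw_i^2\sum_{q\ge1}(H_q)_{ii}\le\beta|w|^2.
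\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:split} with $m=d$. Let $r=\dim V$ and $\alpha_i=|P_{V^\perp}u_i|$. Since $T$ is the identity on $V$,
\begin{equation}\label{eq:mass}
\sum_i(P_Vu_i)(P_Vu_i)^\top=\frac ndP_V,\qquad\sum_i\alpha_i^2=n-\frac{nr}d=\frac nd(d-r).
\end{equation}
Since $Q$ is the identity on $V^\perp$, we also have $\mathrm{dist}(x_i,V)=\rho_i\alpha_i$. If $r=d$, then all $\alpha_i$ vanish, so the teacher lies in $V$ and is its own student.

Otherwise, let the $\zeta_i$ be independent and uniform on the signed coordinate vectors of $\R^{d-r}$. The vectors $u_i'=(P_Vu_i,\alpha_i\zeta_i)$ are unit vectors in $V\oplus\R^{d-r}$. We have $\E\zeta_i=0$ and $\E\zeta_i\zeta_i^\top=I/(d-r)$, so \eqref{eq:mass} gives $\sum_i\E u_i'u_i'^\top=\frac ndI$. By (F4), applied to $\sqrt{d/n}\,u_i'$, there is a choice of the $\zeta_i$ with
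\[
\|\Theta'\|=\Bigl\|\sum_iu_i'u_i'^\top\Bigr\|\le\frac nd\Bigl(1+\sqrt{\frac dn}\Bigr)^2.
\]
Also $\|\Theta\|\le n/d$, because $T\preceq I$. By (F1), the matrices $\Theta^{\circ q}$ and $\Theta'^{\circ q}$ are PSD and have norms at most $\|\Theta\|$ and $\|\Theta'\|$. Therefore $\|\Theta^{\circ q}-\Theta'^{\circ q}\|\le n(d^{-1/2}+n^{-1/2})^2$ for every $q\ge1$. Lemma~\ref{lem:transfer} now gives the claimed bound for the vectors $(a_i,\rho_iu_i')$.

It remains to count dimensions. The matrix $Q$ commutes with $P_V$, and $I-Q=(I-Q)P_V$. Hence
\[
\ip{a_i}{a_j}+\rho_i\rho_j\ip{P_Vu_i}{P_Vu_j}=x_i^\top(I-Q+QP_V)x_j=\ip{P_Vx_i}{P_Vx_j}.
\]
So the vectors $(a_i,\rho_iu_i')$ have the same Gram matrix as the $d$-dimensional vectors \eqref{eq:student1}.

For the converse, $K_X=I$, while $K_Y$ has trace $n$ and rank at most $d$. Thus $K_Y-K_X$ has an eigenvalue of at least $n/d-1$. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

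For the Gaussian kernel, center the teacher and rescale so that $\sigma=1$. For the cosine kernel, normalize the teacher vectors.

\textbf{Upper bound.} Write $x_i=(a_i,w_i)$, where $a_i$ consists of the top $2d$ principal components. The Gram matrix $W$ of the $w_i$ has $\|W\|=n\lambda_{2d+1}\le n\tau_d/d$. In particular $|w_i|^2\le n\lambda_{2d+1}$. Assign the samples one at a time to the lightest of $d$ bins, where sample $i$ has weight $|w_i|^2$. Every bin ends with weight at most $n\tau_{2d}/d+n\lambda_{2d+1}\le n\tau_d/d$. Let $y_i=(a_i,|w_i|e_{b(i)})\in\R^{3d}$, where $b(i)$ is the bin of sample $i$. The Gram matrix $W'$ of the second parts has norm equal to the largest bin weight.

For the cosine kernel, $K_X-K_Y=W-W'$, and (F1) gives the bound. For the Gaussian kernel, put
\[
(K_t)_{ij}=\exp\Bigl(-\tfrac12\bigl(|a_i-a_j|^2+|w_i|^2+|w_j|^2\bigr)+tW_{ij}\Bigr),\qquad0\le t\le1.
\]
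Each $K_t$ is PSD with diagonal at most $1$. So $K_X-K_0=W\circ\int_0^1K_t\,dt$ is PSD with norm at most $\|W\|$. In the same way $K_Y-K_0$ is PSD with norm at most $\|W'\|$, for the same $K_0$. Again (F1) gives the bound.

\textbf{Lower bound.} Let $Y$ be a $d$-dimensional student and $\epsilon=\sd(X,Y)$. For the cosine kernel, the top $d$ eigenvalues of $K_Y/n$ sum to $1$. Weyl's inequality gives $1\le1-\tau_d+d\epsilon$, as required.

For the Gaussian kernel, let constants depend on $\Delta$. All entries of $K_X$ are at least $\gamma=e^{-\Delta^2/2}$. Since $\tau_d\le\Delta^2$, we may assume $\epsilon\le\gamma^3/32$.

We first remove the student's outliers. The matrix $\Lambda=(K_X-K_Y)/n$ has trace norm at most $2$, so $\|\Lambda\|_F^2\le2\epsilon$. Thus some row $i_0$ of $K_X-K_Y$ has mean square at most $2\epsilon$. Put $R=\sqrt{2\log(4/\gamma)}$. By Markov's inequality, at most a fraction $8\epsilon/\gamma^2\le\gamma/4$ of the $y_j$ are farther than $R$ from $y_{i_0}$. Let $S=\{i:|y_i-y_{i_0}|\le2R\}$. For $i\notin S$, row $i$ of $K_Y$ has mean at most $\gamma/4+\gamma/4$, so $(\Lambda\one)_i\ge\gamma/2$. Since $|\Lambda\one|^2\le\epsilon^2n$, at most $4\epsilon^2n/\gamma^2$ samples lie outside $S$.

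Next we take entrywise logarithms. We have $|x_i|\le\Delta$ and $1/(K_X)_{ij}=e^{|x_i|^2/2}e^{|x_j|^2/2}e^{-\ip{x_i}{x_j}}$. Expanding the last factor and applying (F1) to each term shows that entrywise division by $K_X$ increases operator norms by a factor of at most $e^{2\Delta^2}$. Let $E_{ij}=(K_Y)_{ij}/(K_X)_{ij}-1$. Then $\|E\|\le C\epsilon n$ and $\|E\circ E\|\le(e^{2\Delta^2}+1)\|E\|$. On $S\times S$ we have $1+E_{ij}\ge e^{-8R^2}$, and hence $|\log(1+E_{ij})-E_{ij}|\le CE_{ij}^2$. By (F1), the matrix
\[
Z=\bigl[\log(1+E_{ij})\bigr]_{i,j\in S}=\tfrac12\bigl[|x_i-x_j|^2-|y_i-y_j|^2\bigr]_{i,j\in S}
\]
therefore has $\|Z\|\le C\epsilon n$.

Let $\Gamma_X$ and $\Gamma_Y$ be the centered Gram matrices of the two configurations restricted to $S$. Centering the rows and columns of $Z$ gives $\Gamma_Y-\Gamma_X$, and $\one^\top Z\one/|S|=\tr\Gamma_X-\tr\Gamma_Y$. Since $\rank\Gamma_Y\le d$, Weyl's inequality gives $\sum_{j>d}\lambda_j(\Gamma_X)\le(d+1)\|Z\|$. The left side is the total squared distance of $(x_i)_{i\in S}$ to a $d$-dimensional affine subspace through their mean. Each remaining point is within $\Delta$ of that subspace. Hence $\tau_d\le C(d+1)\epsilon+4\epsilon^2\Delta^2/\gamma^2\le C_\Delta d\epsilon$. \qed

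\subsection{Proof of Theorem~\ref{thm:groups}}

We need an estimate on the powers of a cosine that is uniform in the exponent.

\begin{lemma}\label{lem:cos}
Let $u,v$ be unit vectors with $Gu,Gv\ne0$, and suppose $\bigl||Gz|-1\bigr|\le\eta$ for all unit $z$ in their span. Let $\theta=\ip uv$ and $\theta'=\ip{Gu}{Gv}/(|Gu||Gv|)$. Then $|\theta'^q-\theta^q|\le C\eta$ for all $q\ge1$, and
\[
|\theta'-\ip{Gu}{Gv}|+\sup_{q\ge2}|\theta'^q-\theta^q|\le C(\eta|\theta|+\eta^2).
\]
\end{lemma}

\begin{proof}
Put $\xi=2\eta+\eta^2$. We have $|\theta'-\ip{Gu}{Gv}|=|\theta'|\cdot\bigl|1-|Gu||Gv|\bigr|\le\xi|\theta'|$. If $\eta>1/5$, all claims follow from this and from $|\theta'^q-\theta^q|\le2$. Assume $\eta\le1/5$, so that $\xi\le\min\{1/2,3\eta\}$.

On the span of $u$ and $v$, let $B(z,z')=\ip{Gz}{Gz'}-\ip z{z'}$ and $\ip z{z'}_s=\ip z{z'}+sB(z,z')$ for $0\le s\le1$. Then $|B(z,z)|\le\xi|z|^2\le2\xi|z|_s^2$. Let $u_s,v_s$ be $u,v$ normalized for $|\cdot|_s$. Put $\theta_s=\ip{u_s}{v_s}_s$ and $z_\pm=u_s\pm v_s$. Differentiating in $s$,
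\[
\dot\theta_s=B(u_s,v_s)-\frac{\theta_s}2\bigl(B(u_s,u_s)+B(v_s,v_s)\bigr)=\frac{(1-\theta_s)B(z_+,z_+)-(1+\theta_s)B(z_-,z_-)}4 .
\]
Since $|z_\pm|_s^2=2(1\pm\theta_s)$, we get $|\dot\theta_s|\le2\xi(1-\theta_s^2)$. In particular $|\theta_s-\theta|\le2\xi$. This gives the case $q=1$, as well as $\xi|\theta'|\le\xi(|\theta|+2\xi)$.

For $q\ge2$ and $t\in[0,1]$ we have $(q-1)t^{q-2}(1-t)\le1-t^{q-1}\le1$, and so $qt^{q-2}(1-t^2)\le4$. Therefore $|\frac d{ds}\theta_s^q|\le8\xi|\theta_s|\le8\xi\min\{1,|\theta|+2\xi\}$. Integrating over $s$ completes the proof.
\end{proof}

Let $u_i'=Gu_i/|Gu_i|$, which is defined almost surely. The student \eqref{eq:student2} is $(a_i,\rho_iu_i')$. For a group $S$, write $s=|S|$, $p=s/n$ and $\ell=\log(e/p)$. Note that $p\ell\le1$. By Lemma~\ref{lem:transfer}, it suffices to prove that
\begin{equation}\label{eq:goal}
\sup_{q\ge1}\bigl\|(\Theta^{\circ q}-\Theta'^{\circ q})[S]\bigr\|\le C\min\Bigl\{\frac{\sqrt{ns\ell}}m,\ s\sqrt{\frac\ell m}\Bigr\}\qquad\text{for all }S.
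\end{equation}
The only property of the directions that we use is $\sum_iu_iu_i^\top\preceq\frac nmI$.

\textbf{Step 1: entrywise errors.} Let $\eta_{ij}$ be the smallest $\eta$ allowed in Lemma~\ref{lem:cos} for $u_i,u_j$. Apply (F5) to the unit sphere of their span. For a large constant $C_0$, it shows that $Z_{ij}=m\eta_{ij}^2/C_0$ satisfies $\E e^{Z_{ij}}\le2$. Put $R_i=\frac mn\sum_j\Theta_{ij}^2Z_{ij}$. The weights $\frac mn\Theta_{ij}^2$ sum over $j$ to at most $1$, so convexity gives $\E e^{R_i}\le2$. By Markov's inequality, with probability at least $3/5$,
\[
\frac1n\sum_ie^{R_i}\le10\qquad\text{and}\qquad\frac1{n^2}\sum_{i,j}e^{Z_{ij}}\le10.
\]
On this event, for every $S$, the mean of $e^{R_i}$ over $S$ is at most $10/p$, and the mean of $e^{Z_{ij}}$ over $S\times S$ is at most $10/p^2$. Jensen's inequality for the concave functions $\log t$ and $\log^2(e+t)$ gives
\[
\sum_{i\in S}R_i\le Cs\ell,\qquad\sum_{i,j\in S}Z_{ij}\le Cs^2\ell,\qquad\sum_{i,j\in S}Z_{ij}^2\le Cs^2\ell^2\le Cns\ell.
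\]
The operator norm is at most the Frobenius norm. So the middle inequality and the first claim of Lemma~\ref{lem:cos} give the second bound in \eqref{eq:goal}. The other two inequalities give
\[
\sum_{i,j\in S}\bigl(\eta_{ij}^2\Theta_{ij}^2+\eta_{ij}^4\bigr)\le\frac{C_0n}{m^2}\sum_{i\in S}R_i+\frac{C_0^2}{m^2}\sum_{i,j\in S}Z_{ij}^2\le\frac{Cns\ell}{m^2}.
\]
By Lemma~\ref{lem:cos}, this proves the first bound in \eqref{eq:goal} for all $q\ge2$. It also proves the same bound for $(\Theta'-\widetilde\Theta)[S]$, where $\widetilde\Theta_{ij}=\ip{Gu_i}{Gu_j}$.

\textbf{Step 2: the linear term.} It remains to bound $(\widetilde\Theta-\Theta)[S]$. For integers $0\le j\le\log_2n$, let $s_j=\lfloor n2^{-j}\rfloor$ and
\[
\mathcal T_j=\Bigl\{\sum_iw_iu_i:\ |w|\le1,\ w\text{ has at most }s_j\text{ nonzero entries}\Bigr\}.
\]
Every $z\in\mathcal T_j$ has $|z|^2\le\min\{s_j,n/m\}$. By Cauchy--Schwarz and Jensen's inequality,
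\[
\sup_{z\in\mathcal T_j}\ip gz^2\le\max_{|A|=s_j}\sum_{i\in A}\ip g{u_i}^2\le4s_j\log\Bigl(\frac1{s_j}\sum_{i=1}^ne^{\ip g{u_i}^2/4}\Bigr).
\]
The expectation of the right side is at most $4s_j\log(\sqrt2n/s_j)\le Cs_j(j+1)$. Apply (F5) with $t^2=j+3$ and take a union bound over $j$. With probability at least $4/5$, all $j$ and all $z\in\mathcal T_j$ satisfy $\bigl||Gz|-|z|\bigr|\le C\sqrt{s_j(j+1)/m}$.

Given $S$, take the largest $j$ with $s\le n2^{-j}$. Then $s\le s_j\le2s$ and $j+1\le C\ell$. Hence
\[
\bigl\|(\widetilde\Theta-\Theta)[S]\bigr\|\le\sup_{z\in\mathcal T_j}\bigl||Gz|^2-|z|^2\bigr|\le C\sqrt{\frac nm}\sqrt{\frac{s\ell}m}+\frac{Cs\ell}m\le\frac{C\sqrt{ns\ell}}m .
\]
The events of the two steps hold together with probability at least $2/5$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:dim}}

The teacher consists of $n$ orthonormal vectors. The matrix $M=K_Y-K_X$ is then symmetric with zero diagonal. We show that many of its rows are long, and then find a group that detects them.

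\begin{lemma}\label{lem:rows}
There is $b>0$, depending only on the kernel, such that if $n\ge4(d+2)$, then at least $n/2$ rows of $M$ have norm at least $b$.
\end{lemma}

\begin{proof}
A non-constant radial kernel is $\varphi(|x-y|^2)$, with $\varphi$ strictly decreasing and $\varphi'(2)<0$. So there is $b>0$ with $|\varphi(t)-\varphi(2)|\ge b\min\{1,|1-t/2|\}$ for all $t\ge0$. Let $B_{ij}=1-|y_i-y_j|^2/2$. For the cosine kernel, let $B=K_Y$ and $b=1$. In both cases $B$ has unit diagonal and rank at most $d+2$. If row $i$ of $M$ has norm less than $b$, then $\sum_{j\ne i}B_{ij}^2<1$. Let $J$ be the set of these rows. Applying (F2) to $B[J]$ gives $|J|/2\le d+2$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $0<p\le1/16$ and $h=\frac12\sqrt{p\log(1/p)}$. Let the $\xi_j$ be independent, equal to each of $1$ and $-1$ with probability $p/2$, and zero otherwise. Every unit vector $a$ satisfies $\Prob(\ip a\xi\ge h/2)\ge p/441$.
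\end{lemma}

\begin{proof}
By symmetry, assume all $a_j\ge0$. Suppose some $a_j>h$. With probability at least $p/4$, we have $\xi_j=1$ and the other terms have a nonnegative sum, which suffices.

Otherwise put $\delta_j=ha_j\le h^2\le1/(4e)$. Let $\mathbb Q$ be the product law obtained by moving mass $\delta_j$ from $0$ to $1$ in coordinate $j$. Under $\mathbb Q$, the sum $\ip a\xi$ has mean $h$ and variance at most $p+h^2\le5h^2$. Cantelli's inequality gives $\mathbb Q(\ip a\xi\ge h/2)\ge1/21$. Moreover,
\[
\E\Bigl(\frac{d\mathbb Q}{d\Prob}\Bigr)^2=\prod_j\Bigl(1+\frac{2\delta_j^2}p+\frac{\delta_j^2}{1-p}\Bigr)\le e^{4h^2/p}=\frac1p.
\]
By Cauchy--Schwarz, $(1/21)^2\le\Prob(\ip a\xi\ge h/2)/p$.
\end{proof}

Let $\ell=\log(1/p)$ and $n=\max\{4(d+2),\lceil\ell/p\rceil\}$. Put $s=pn$, so that $s\ge\ell>2$. Draw $\xi\in\{-1,0,1\}^n$ as in Lemma~\ref{lem:anti}. By the Chernoff bound, its support has size more than $12s$ with probability at most $(e/12)^{12s}\le p^{17}$. For each row $i$ given by Lemma~\ref{lem:rows}, consider the event
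\[
\xi_i=0,\qquad(M\xi)_i\ge bh/2,\qquad|\mathrm{supp}\,\xi|\le12s.
\]
Since $M_{ii}=0$, the first two conditions are independent. So the event has probability at least $(1-p)p/441-p^{17}\ge p/500$. Hence some $\xi$ satisfies it for at least $s/1000$ rows. Let $A$ consist of $\lceil s/1000\rceil$ of these rows. Then $\one_A^\top M\xi\ge|A|bh/2$. Taking $B$ to be either the positive or the negative support of $\xi$, we get
\[
|\one_A^\top M\one_B|\ge|A|bh/4,\qquad A\cap B=\emptyset.
\]
Choose a set $P$ of size $\lceil s\rceil$ disjoint from $A\cup B$. This is possible because the three sizes sum to at most $15s\le n$. With $f(S)=\one_S^\top M\one_S$,
\[
2\,\one_A^\top M\one_B=f(A\cup B\cup P)-f(A\cup P)-f(B\cup P)+f(P).
\]
One of these four sets, call it $S$, has $|f(S)|\ge|A|bh/8$. It has $s\le|S|\le15s$, so
\[
\mathrm{gap}_S(X,Y)\ge\frac{ch}s=\frac c{2n}\sqrt{\frac\ell p}.
\]
Since $n\le\max\{12d,2\ell/p\}$, this is the claimed bound. The last statement of the theorem follows from $\sd\ge p\cdot\mathrm{gap}_S$.

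For the corollary, the upper bounds follow from Theorem~\ref{thm:groups}, whose right side decreases in $p$. Take $c'=c/2$, with $c$ from Theorem~\ref{thm:lower}. If $\epsilon\le c'\sqrt{p/\ell}$, that theorem forces $d\ge c\,\epsilon^{-1}\sqrt{\ell/p}$. For larger $\epsilon$, choose $p'\in[p,1/16]$ with $\epsilon=c'\sqrt{p'/\log(1/p')}$. Then $d^*(\epsilon,p)\ge d^*(\epsilon,p')=\Omega(\epsilon^{-2})$. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}

Initially $L_i\le\omega_i|x_i|^2=\alpha$. Doubling $\omega_i$ increases $\Sigma$, so it at most doubles $L_i$ and increases no other $L_j$. Thus $L_i\le\alpha\le1/2$ throughout. Let $e$ be the unit vector of the $i$th padding coordinate. By Cauchy--Schwarz,
\[
L_i\ge\frac{\omega_i\ip{x_i}e^2}{e^\top(I+\Sigma)e}=\frac{\omega_i\delta}{1+\omega_i\delta}.
\]
So $\omega_i\le2\alpha/\delta$ at all times, which bounds the number of doublings.

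At termination, $\rank(I-Q)$ is the number of eigenvalues of $\Sigma$ above $1$. This is at most $2\tr(\Sigma(I+\Sigma)^{-1})=2\sum_iL_i\le4m$. Since $Q\succeq(I+\Sigma)^{-1}$, we have $\omega_i|Q^{1/2}x_i|^2\ge L_i\ge m/n$. The directions $u_i$ of the vectors $Q^{1/2}x_i$ therefore satisfy
\[
\sum_iu_iu_i^\top\preceq\frac nmQ^{1/2}\Sigma Q^{1/2}\preceq\frac nmI.
\]
The proof of Theorem~\ref{thm:groups} now applies without change. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

\textbf{Part (a).} Let $D=2d$. The teacher consists of the $3^D$ points $z/\sqrt D$ with $z\in\{-1,0,1\}^D$, together with $3^D$ copies of the origin. The matrix $F=A^\top A-I$ has eigenvalue $-1$ with multiplicity at least $d$, so $\|F\|_F^2\ge d$. For uniform $z$, put $x=z/\sqrt D$ and $Z=|Ax|^2-|x|^2=z^\top Fz/D$. Then
\[
\E Z^2\ge\mathrm{Var}(Z)=\frac1{D^2}\Bigl(\frac29\sum_iF_{ii}^2+\frac89\sum_{i\ne j}F_{ij}^2\Bigr)\ge\frac1{18d}.
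\]
By (F6) and the Paley--Zygmund inequality, $|Z|\ge1/(6\sqrt d)$ with probability at least $c$. The kernel value between $x$ and the origin changes by $g(x)=e^{-|x|^2/2}(e^{-Z/2}-1)$, and $|g(x)|\ge c\min\{1,|Z|\}$. The block of $(K_Y-K_X)/n$ between the two halves of the dataset has identical rows, and its norm is $\frac12(\E g(x)^2)^{1/2}\ge c/\sqrt d$.

\textbf{Part (b).} Apply Lemma~\ref{lem:rows} with $n=4(d+2)$.

\textbf{Part (c).} Put $\eta=18\epsilon$, $N=\lfloor(2e\eta)^{-2}\rfloor$ and $\mu=\sqrt{\log N}$. Take orthonormal vectors $f_1,\ldots,f_N,g_1,\ldots,g_N$. Define \emph{vertex sites} $z_a=\mu g_a$ and \emph{edge sites} $z_{ab}=\mu(g_a+g_b)$ for $a<b$. The teacher has the points $z_a$ and $z_a+f_a$ at each vertex site. It has the points $z_{ab}$, $z_{ab}+f_a$ and $z_{ab}+f_b$ at each edge site.

Consider the kernel matrix of the sites alone. Its vertex block has row sums at most $2$, and its edge block has row sums at most $7/2$. The block between them has entries $N^{-1/2}$ for incident sites and $N^{-3/2}$ otherwise. Its row sums are at most $\frac32\sqrt N$ and its column sums are at most $3/\sqrt N$, so its norm is at most $\sqrt{9/2}$. The site matrix thus has norm at most $6$. Each entry of $K_X$ is at most the corresponding site entry, and a site has at most three points. By (F1), $\|K_X\|\le18$.

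Suppose $\|K_X-K_Y\|\le\epsilon\|K_X\|$. Then every row of $K_X-K_Y$ has norm at most $\eta$. Call a pair of points \emph{tested} if they lie at the same site or at incident sites. Its teacher kernel value is at least $1/e$ in the first case and $1/(e\sqrt N)$ in the second. By the choice of $N$, its relative kernel error is at most $1/2$. The error in its squared distance is therefore at most four times its relative kernel error. Let $\delta_{ab}$ be the largest squared-distance error among the tested pairs at the sites $z_a,z_b,z_{ab}$. A pair within a site has error at most $4e\eta$. For each of the $2N$ points at vertex sites, the squares of its errors to incident sites sum to at most $16e^2N\eta^2$. Hence
\[
\sum_{a<b}\delta_{ab}^2\le CN^2\eta^2\le CN.
\]

Write $y(x)$ for the student's image of the teacher point $x$, and put $v_a=y(z_a+f_a)-y(z_a)$. For small $\epsilon$ we have $|v_a|^2\in[1/2,2]$. Fix $a<b$, and put $v_a'=y(z_{ab}+f_a)-y(z_{ab})$ and $v_b'=y(z_{ab}+f_b)-y(z_{ab})$. The inner product of two difference vectors is half a signed sum of four squared distances. So every inner product among $v_a,v_b,v_a',v_b'$, except possibly $\ip{v_a}{v_b}$, is within $2\delta_{ab}$ of its teacher value. In particular, $|v_a-v_a'|^2$ and $|v_b-v_b'|^2$ are at most $8\delta_{ab}$. The identity
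\[
\ip{v_a}{v_b}=\ip{v_a-v_a'}{v_b-v_b'}+\ip{v_a}{v_b'}+\ip{v_a'}{v_b}-\ip{v_a'}{v_b'}
\]
then gives $|\ip{v_a}{v_b}|\le14\delta_{ab}$. The Gram matrix of $v_1,\ldots,v_N$ thus has trace at least $N/2$ and squared Frobenius norm at most $CN$. By (F2), $d\ge cN=\Omega(\epsilon^{-2})$. \qed

\end{document}
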